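\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbf{S}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
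\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Absence of conventional order in the $O(D)$ SK model]{Absence of conventional order in the $O(D)$ Sherrington--Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The free energy of a vector spin glass is given by a max-min formula, in which the maximum runs over a matrix, the self-overlap. The replica solution of the XY and Heisenberg spin glasses takes this matrix to be a multiple of the identity. We prove that this is correct at every temperature, for the two-body Sherrington--Kirkpatrick model without external field. The spins may be uniform on the sphere of $\R^D$, for any $D$, or may have any bounded rotation-invariant law satisfying a concavity condition of GHS type. The free energy is then given by a scalar Parisi formula, and no empirical average of single spins breaks the rotation symmetry. For unit spins, we show that anisotropy has a quadratic cost, uniformly down to zero temperature. We deduce a formula for the ground state energy, the isotropy of all near-ground states, and the exact critical temperature.
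\end{abstract}

\maketitle

\section{Introduction}

A spin glass with spins $\sigma_1,\dots,\sigma_N\in\R^D$ has two order parameters. One is the overlap between two replicas. The other is the self-overlap $Q_N=\frac1N\sum_i\sigma_i\sigma_i^\intercal$. It involves only one replica, so it is a \textit{conventional} order parameter in the sense of \cite{BS}. By \cite{PanVec,Chen}, the limit of the free energy has the form
\begin{equation}\label{e.maxmin}
\lim_{N\to\infty}F_N=\sup_Z\inf_\pi\mathscr P(\pi,Z),
\end{equation}
where the matrix $Z$ stands for the self-overlap and the matrix-valued path $\pi$ for the overlap. This formula does not say where the supremum is attained. It therefore leaves open whether conventional order actually occurs.

We answer this question for the classical vector spin glass, in which rotation-invariant spins interact through $\sum g_{ij}\,\sigma_i\cdot\sigma_j$. Unit spins with $D=2$ and $D=3$ give the XY and Heisenberg spin glasses. In zero field, the replica solution \cite{AJKT,GT} takes both $Z$ and $\pi$ to be multiples of the identity.

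For $Z$, symmetry does not justify this choice. At inverse temperature $\beta$, averaging over the couplings produces the deterministic interaction $\frac{\beta^2}{4N}\sum_{i,j}(\sigma_i\cdot\sigma_j)^2$. This is the mean-field interaction of a nematic liquid crystal, and it favors spins lying along a common axis. It adds a convex term of size $\beta^2$ to the function maximized in \eqref{e.maxmin}. In the Potts spin glass with many colors, the corresponding term does break the symmetry \cite{Mou}. We prove that for unit vector spins it never does.

Our proof bounds the free energy at an arbitrary $Z$ by using the trial paths $t\mapsto(Z+t\I)_+$, $t\le0$. Along such a path the coordinates enter the Parisi PDE one after another, and the solution stays radial in those that have entered. We show that the optimized bound can only increase when the two largest distinct eigenvalues of $Z$ move toward each other. Three facts combine to give this: a concavity property preserved by the PDE, an identity that comes from rotation invariance, and the stability of the optimal Parisi measure. We need no information on the number of levels of replica symmetry breaking.

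\subsection{Setting}

Fix $D\in\N$, and let $P_1$ be a probability measure on $\R^D$ such that
\begin{enumerate}[label={\rm (H\arabic*)}]
\item\label{h1} $P_1$ is supported in the closed unit ball, is invariant under $O(D)$, and is not $\delta_0$;
\item\label{h2} $\log\int e^{x\cdot\tau}\,\d P_1(\tau)$ is a concave function of $|x|^2$.
\end{enumerate}
Condition \ref{h2} says that the magnetization of one spin, divided by the strength of the field, decreases with the field. It is a weak form of the GHS inequality \cite{GHS}. It holds for the uniform measures on the unit sphere and on the unit ball. Indeed, their Laplace transforms equal $\prod_j(1+|x|^2/r_j^2)$, where the $r_j$ are the positive zeros of the Bessel functions $J_{D/2-1}$ and $J_{D/2}$ respectively. We speak of \textit{unit spins} when $P_1$ is uniform on the sphere.

We write $\S^D$ and $\S^D_+$ for the symmetric and the positive semi-definite $D\times D$ matrices. Matrices carry the entrywise inner product $a\cdot b$ and its norm $|a|$. A configuration is a matrix $\sigma\in\R^{D\times N}$ with columns $\sigma_i$, and $P_N=P_1^{\otimes N}$. Given independent standard Gaussian variables $g_{ij}$, set
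\[
H_N(\sigma)=\frac1{\sqrt{2N}}\sum_{i,j=1}^Ng_{ij}\,\sigma_i\cdot\sigma_j,
\qquad
F_N(\beta)=\frac1N\E\log\int e^{\beta H_N(\sigma)}\,\d P_N(\sigma).
\]
Then $\E H_N(\sigma)H_N(\sigma')=\frac N2|R|^2$, where $R=\sigma\sigma'^\intercal/N$ is the overlap. The Gibbs measure is denoted by $\la\cdot\ra$.

To define the scalar Parisi functional, let
\[
\Lambda_\beta(x)=\frac1\beta\log\int e^{\beta x\cdot\tau}\,\d P_1(\tau),
\]
and let $\cU_\beta$ be the set of right-continuous nondecreasing functions $\gamma:(-\infty,0]\to[0,\beta]$. For $\gamma\in\cU_\beta$, let $\Phi$ solve
\[
\partial_t\Phi+\tfrac12\left(\Delta\Phi+\gamma(t)|\nabla\Phi|^2\right)=0\quad\text{on }(-\infty,0)\times\R^D,\qquad\Phi(0,\cdot)=\Lambda_\beta.
\]
For a real number $z\ge0$, set
\begin{equation}\label{e.P}
\cP_\beta(z,\gamma)=\Phi(-z,0)-\frac D2\int_{-z}^0(z+t)\gamma(t)\,\d t,
\qquad
\cP_\beta(z)=\min_{\gamma\in\cU_\beta}\cP_\beta(z,\gamma).
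\end{equation}
The usual overlap variable is $z+t$, and $\gamma/\beta$ is the distribution function of the Parisi measure.

\subsection{Main results}

\begin{theorem}\label{t.main}
Assume \ref{h1}--\ref{h2} and let $\beta>0$. The function $z\mapsto\cP_\beta(z)$ is strictly concave on $[0,\infty)$ and has a unique maximizer $z_*\in(0,1/D]$. We have
\begin{equation}\label{e.main}
\lim_{N\to\infty}F_N(\beta)=\beta\max_{z\ge0}\min_{\gamma\in\cU_\beta}\cP_\beta(z,\gamma).
\end{equation}
Moreover, for every $\eps>0$ there is $c>0$ such that, for all large $N$,
\begin{equation}\label{e.iso}
\E\la\one_{\{|Q_N-z_*\I|\ge\eps\}}\ra\le e^{-cN}.
\end{equation}
\end{theorem}

The other conventional order parameters considered in \cite{Chen} are then trivial as well.

\begin{corollary}\label{c.m}
Assume \ref{h1}--\ref{h2} and let $\beta>0$. For every bounded measurable $h:\R^D\to\R$, the average $m_N=\frac1N\sum_ih(\sigma_i)$ converges in probability under $\E\la\cdot\ra$ to a constant. This constant depends only on the average of $h$ over $O(D)$. For unit spins it equals $\int h\,\d P_1$.
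\end{corollary}

For unit spins $\tr Q_N=1$, so $z_*=1/D$ and the maximum disappears from \eqref{e.main}. In this case isotropy survives a small explicit nematic coupling, of a size that does not shrink with the temperature. Define $\cP_\infty(z,\gamma)$ as in \eqref{e.P} with the terminal condition $\Lambda_\infty(x)=|x|$, and set
\[
e_D=\inf_\gamma\cP_\infty(1/D,\gamma),
\]
where $\gamma$ ranges over nonnegative nondecreasing step functions.

\begin{theorem}\label{t.unit}
Consider unit spins. There is $\lambda_D>0$, depending only on $D$, such that for all $\lambda\in[0,\lambda_D]$ and $\beta\ge1$,
\begin{gather}
\lim_{N\to\infty}\frac1{\beta N}\E\log\int\exp\left(\beta H_N(\sigma)+\beta\lambda N\left|Q_N-\I/D\right|^2\right)\d P_N(\sigma)=\cP_\beta(1/D),\label{e.nem}\\
\lim_{N\to\infty}\E\max_{|\sigma_1|=\dots=|\sigma_N|=1}\left\{\frac{H_N(\sigma)}N+\lambda\left|Q_N-\I/D\right|^2\right\}=e_D.\label{e.gs}
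\end{gather}
\end{theorem}

In particular, $e_D$ is the ground state energy. By Gaussian concentration, with probability tending to one, \textit{every} configuration with $H_N(\sigma)\ge N(e_D-\delta)$ satisfies $|Q_N-\I/D|^2\le\delta/\lambda_D+o(1)$.

\begin{corollary}\label{c.unit}
Consider unit spins.
\begin{enumerate}[label={\rm(\arabic*)}]
\item We have $\lim_NF_N(\beta)=\beta^2/(4D)$ if and only if $\beta\le D$. For $\beta>D$, no minimizer of $\cP_\beta(1/D,\cdot)$ is replica symmetric, that is, of the form $\beta\one_{[t,0]}$.
\item There is an absolute constant $C$ such that, for $C\sqrt D\le\beta<D$, the annealed free energy is strictly larger than the quenched one in the limit, although $\E\la|R|^2\ra\to0$.
\item As $D\to\infty$, we have $e_D=1-\frac1{4D}+O(D^{-2})$.
\end{enumerate}
\end{corollary}

Theorem~\ref{t.main} is proved in Section~\ref{s.proofs}, the results on unit spins in Section~\ref{s.unit}, and Corollary~\ref{c.m} in Appendix~\ref{s.m}.

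\begin{remark}
Part (2) exhibits, in the standard $O(D)$ model, a phenomenon described in \cite{BS}: the quenched and annealed free energies can differ in the absence of replica order. It also shows that for large $D$ the annealed bound cannot give the paramagnetic free energy in part (1) up to the critical temperature.
\end{remark}

\begin{remark}
Invariance under an irreducible subgroup of $O(D)$ is not enough for \eqref{e.iso}. If $P_1$ is uniform on $\{\pm D^{-1/2}\}^D$ with $D\ge2$, the rows of $\sigma$ are replicas of the Ising SK model. The off-diagonal entries of $Q_N$ are then multiples of their overlaps, which do not vanish at low temperature.
\end{remark}

\begin{remark}
The proof uses that the interaction is two-body and that there is no external field. We do not know whether \eqref{e.main} remains true without \ref{h2}.
\end{remark}

\subsection{Related works}

The formula \eqref{e.maxmin} for vector spins is due to Panchenko \cite{PanVec}. Following the prescription of \cite{BS}, Chen \cite{Chen} extended it to general conventional order parameters. He also proved that all of them are trivial once the self-overlap correction, here $\frac{\beta^2N}4|Q_N|^2$, is subtracted from the Hamiltonian. Corollary~\ref{c.m} gives this conclusion for the model without correction. Non-convex interactions are treated in \cite{BCHIM}, where an outer optimization over the law of one spin remains.

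Two kinds of results on symmetric optimizers are known. The first concerns the inner infimum. It can be restricted to symmetric paths when the self-overlap is constrained to be symmetric \cite{BaSo}, or when the correction is present \cite{ChenPotts,Issa}; see also the uniqueness theorem in \cite{CI}. Lemma~\ref{l.scalar} below is of this kind, and its proof uses the differentiability idea of these works. The second concerns the outer supremum and is negative: the Potts spin glass with many colors breaks color symmetry \cite{Mou}. Our main contribution is the location of the outer supremum.

We use standard tools for the Parisi PDE from \cite{AC1,AC2,JT,ChenPDE}. For $D=1$, the ground state formula is due to \cite{AC3}. The paths $(Z+t\I)_+$ follow the reverse water-filling rule of Gaussian rate-distortion theory. The number $e_D$ is also the value of a rank-constrained semidefinite program, for which $e_D=1-O(1/D)$ follows from \cite{MS}. The coefficient $1/4$ agrees with the prediction in the physics literature, see \cite{BM}.

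\section{Proofs}\label{s.proofs}

In this section $\beta>0$ is fixed, and we drop it from $\Lambda_\beta$, $\cU_\beta$ and $\cP_\beta$. We write $e_1,\dots,e_D$ for the coordinate vectors only when they are clearly vectors, and $\Phi_a$, $\Phi_{ac}$ for spatial derivatives.

\subsection{Parisi-type functionals}

Let $\Pi$ be the set of left-continuous increasing paths $q:[0,1]\to\S^D_+$. Let $\mathfrak R$ be the Ruelle probability cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$; see \cite[Chapter~2]{Pan}. Given $\mathfrak R$, let $w^q,w^q_1,w^q_2,\dots$ be independent centered Gaussian fields with covariance $\E w^q(\alpha)w^q(\alpha')^\intercal=q(\alpha\wedge\alpha')$. For a nonzero finite measure $P$ on the unit ball, set
\begin{align*}
\Psi^P(q)&=\E\log\iint\exp\Big(\beta w^q(\alpha)\cdot\tau-\tfrac{\beta^2}2q(1)\cdot\tau\tau^\intercal\Big)\d P(\tau)\,\d\mathfrak R(\alpha),\\
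f^P_N(q)&=\frac1N\E\log\iint\exp\Big(\beta H_N(\sigma)-\tfrac{\beta^2N}4|Q_N|^2\\
&\hspace{8em}+\beta\sum_iw^q_i(\alpha)\cdot\sigma_i-\tfrac{\beta^2N}2q(1)\cdot Q_N\Big)\d P^{\otimes N}(\sigma)\,\d\mathfrak R(\alpha).
\end{align*}
We use the Parisi formula with self-overlap correction from \cite[Proposition~8.1]{CM}. In our normalization it states that, for every $q\in\Pi$,
\begin{equation}\label{e.CM}
f^P(q):=\lim_{N\to\infty}f^P_N(q)=\inf_{p\in\Pi}\Big\{\Psi^P(q+p)+\frac{\beta^2}4\int_0^1|p|^2\Big\}.
\end{equation}
The law of $\alpha\wedge\alpha'$ stays uniform under the averaged Gibbs measures of such systems. Hence, by Gaussian interpolation, $\Psi^P$ and $f^P_N$ are $\frac{\beta^2}2$-Lipschitz for the $L^1$ norm. We also have Guerra's bound \cite{Gue} in the form
\begin{equation}\label{e.guerra}
f^P_N(q)\le\Psi^P(q')+\frac{\beta^2}4\int_0^1|q'-q|^2\qquad\text{for all }q,q'\in\Pi.
\end{equation}
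Indeed, interpolate from the system with fields $w_i^{q'}$ and no $H_N$ to the system defining $f_N^P(q)$. The derivative is $\frac{\beta^2}4\E\la2(q'-q)(\alpha\wedge\alpha')\cdot R-|R|^2\ra$, and we complete the square.

For $Z\in\S^D$, let $\d P^Z(\tau)=e^{\beta^2Z\cdot\tau\tau^\intercal/2}\,\d P_1(\tau)$, and write $P^z=P^{z\I}$ for $z\in\R$. Expanding the square gives
\begin{equation}\label{e.square}
\frac1N\E\log\int\exp\Big(\beta H_N(\sigma)-\frac{\beta^2N}4|Q_N-Z|^2\Big)\d P_N(\sigma)=f_N^{P^Z}(0)-\frac{\beta^2}4|Z|^2.
\end{equation}

We now define our trial functional. Let $\z=(z_1,\dots,z_D)\in[0,\infty)^D$ and $t_0=-\max_az_a$. Call the coordinate $a$ \textit{active} at time $t$ if $t>-z_a$. For $\gamma\in\cU$, let $\Phi$ solve
\begin{equation}\label{e.pde}
\partial_t\Phi+\frac12\sum_{a\text{ active}}\left(\Phi_{aa}+\gamma(t)\Phi_a^2\right)=0,\qquad\Phi(0,\cdot)=\Lambda,
\end{equation}
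and set
\[
\cW(\z,\gamma)=\Phi(t_0,0)-\frac12\int_{t_0}^0\gamma(t)\sum_{a=1}^D(z_a+t)_+\,\d t,
\qquad
\cW(\z)=\min_{\gamma\in\cU}\cW(\z,\gamma).
\]
If all $z_a$ equal $z$, then $\cW(\z,\gamma)=\cP(z,\gamma)$. For $Z\in\S^D_+$ with eigenvalues $\z$, we write $\cW(Z)=\cW(\z)$.

Let $\mu$ be the probability measure on $[t_0,0]$ with $\beta\mu([t_0,t])=\gamma(t)$ for $t\in[t_0,0)$. Let $t(\cdot)$ be its quantile function, and put $p(s)=(Z+t(s)\I)_+$. Then $p\in\Pi$ and
\begin{equation}\label{e.dict}
\Psi^{P^Z}(p)+\frac{\beta^2}4\Big(\int_0^1|p|^2-|Z|^2\Big)=\beta\,\cW(\z,\gamma).
\end{equation}
To see this, take $Z$ diagonal, as \ref{h1} allows. For a step function $\gamma$, the recursive formula for cascade averages \cite[Theorem~2.9]{Pan} is the Cole--Hopf solution of \eqref{e.pde}, so $\Psi^{P^Z}(p)=\beta\Phi(t_0,0)$. The other terms match after an integration by parts. General $\gamma$ follow by continuity.

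\subsection{Preliminaries}

We first record standard properties of \eqref{e.pde}; see \cite{AC2,JT,ChenPDE}. These properties and Lemma~\ref{l.opt} do not use \ref{h2}. They remain valid, as does \eqref{e.dict}, when $P_1$ is replaced by any $P^z$.

The function $\Phi(t,\cdot)$ is convex and even in each coordinate, and $|\nabla\Phi|\le1$. By convexity, $\Phi$ is nonincreasing in $t$. Its spatial derivatives of each order are bounded uniformly in $\z$ and $\gamma$, since in the cascade representation they are averaged cumulants of a bounded spin. They are continuous in $t$. Let $W$ be a Brownian motion in $\R^D$, and let $\mathsf p_r$ be the projection onto the coordinates active at time $r$. Then
\begin{equation}\label{e.control}
\Phi(t,x)=\sup_v\E\Big[\Lambda\Big(x+\int_t^0\mathsf p_r(\gamma(r)v_r\,\d r+\d W_r)\Big)-\frac12\int_t^0\gamma(r)|\mathsf p_rv_r|^2\,\d r\Big],
\end{equation}
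where $v$ ranges over progressive processes with $|v|\le1$. In particular, $\cW(\z,\cdot)$ is convex.

Let $X$ solve $\d X_t=\mathsf p_t(\gamma(t)\nabla\Phi(t,X_t)\,\d t+\d W_t)$ with $X_{t_0}=0$, and put $\Gamma_a(t)=\E\,\Phi_a(t,X_t)^2$. By evenness, $\Gamma_a(t)=0$ for $t\le-z_a$. It\^o's formula gives
\begin{equation}\label{e.ito}
\Gamma_a'(t)=\sum_{c\text{ active}}\E\,\Phi_{ac}(t,X_t)^2,
\qquad
\frac{\d}{\d t}\E\,\Phi_{aa}(t,X_t)=-\gamma(t)\Gamma_a'(t).
\end{equation}

Let $\tilde\Phi$ correspond to other parameters $(\tilde\z,\tilde\gamma)$. Then $\tilde\Phi-\Phi$ solves a linear equation. Its generator is that of $X$ with $\nabla\Phi$ replaced by $\frac12(\nabla\Phi+\nabla\tilde\Phi)$, and its source is
\[
\frac12\sum_a\Big[(\one_{\{t>-\tilde z_a\}}-\one_{\{t>-z_a\}})(\tilde\Phi_{aa}+\tilde\gamma\tilde\Phi_a^2)+\one_{\{t>-z_a\}}(\tilde\gamma-\gamma)\tilde\Phi_a^2\Big].
\]
By the Feynman--Kac formula, $\Phi$ is Lipschitz in $\z$ and in $\gamma\in L^1_{\mathrm{loc}}$, uniformly in $(t,x)$. By interpolation, its spatial derivatives are continuous in these parameters. Thus $\cW(\z)$ is attained and is continuous in $\z$. The same formula shows that $\cW(\cdot,\gamma)$ is differentiable in the positive entries of $\z$, and that
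\begin{align}
\partial_{z_a}\cW(\z,\gamma)&=\frac12\Big(\E\,\Phi_{aa}(-z_a,X_{-z_a})-\int_{-z_a}^0\gamma\Big),\label{e.dz}\\
\frac{\d}{\d\eps}\cW\big(\z,\gamma+\eps(\tilde\gamma-\gamma)\big)\Big|_{\eps=0^+}&=\frac12\int_{t_0}^0(\tilde\gamma-\gamma)(t)\sum_a\big(\Gamma_a(t)-(z_a+t)_+\big)\,\d t.\label{e.dgamma}
\end{align}
The term $\gamma\Phi_a^2$ is absent from \eqref{e.dz} because $\Gamma_a(-z_a)=0$.

From now on we order $z_1\ge\dots\ge z_D$ and assume $z_1>0$. We let $k$ be the multiplicity of $z_1$, and set
\[
\Gamma=\Gamma_1,\qquad t_0=-z_1,\qquad t_2=-z_{k+1}\quad(t_2=0\text{ if }k=D).
\]
The next lemma contains the usual consistency and stability conditions, as in \cite{AC1}.

\begin{lemma}\label{l.opt}
Let $K(r)=\int_r^0\sum_a(\Gamma_a(t)-(z_a+t)_+)\,\d t$. Then $\gamma$ minimizes $\cW(\z,\cdot)$ if and only if every point of $\supp\mu$ minimizes $K$ on $[t_0,0]$. In that case,
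\begin{equation}\label{e.opt}
\Gamma(t)=t-t_0\quad\text{and}\quad\Gamma'(t)\le1\qquad\text{for all }t\in\supp\mu\cap[t_0,t_2).
\end{equation}
If moreover $k=D$ and $\Gamma(0)<z_1$, then $0\notin\supp\mu$.
\end{lemma}

\begin{proof}
The right side of \eqref{e.dgamma} equals $\frac\beta2\int K\,\d(\tilde\mu-\mu)$. With convexity, this gives the first claim. On $[t_0,t_2]$ the function $K$ is $C^2$, and $K'(t)=k(t-t_0-\Gamma(t))$. Since $K'(t_0)=0$, we have $K'=0$ and $K''\ge0$ at every minimizer in $[t_0,t_2)$. This is \eqref{e.opt}. In the last case $K'(0)>0$, so $0$ does not minimize $K$.
\end{proof}

The next two lemmas connect the functionals to the free energy.

\begin{lemma}\label{l.upper}
For every compact $\mathcal K\subset\S^D_+$ and continuous $G:\S^D\to\R$,
\[
\limsup_{N\to\infty}\frac1N\E\log\int_{\{Q_N\in\mathcal K\}}e^{\beta H_N+NG(Q_N)}\,\d P_N\le\max_{Z\in\mathcal K}\{\beta\cW(Z)+G(Z)\}.
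\]
\end{lemma}

\begin{proof}
By \eqref{e.square}, \eqref{e.guerra} with $q=0$, and \eqref{e.dict},
\[
\frac1N\E\log\int_{\{|Q_N-Z|\le\delta\}}e^{\beta H_N}\,\d P_N\le\beta\cW(Z)+\frac{\beta^2\delta^2}4.
\]
Cover $\mathcal K$ by finitely many such balls with centers in $\mathcal K$. By Gaussian concentration, the expected maximum of the finitely many restricted free energies exceeds the maximum of their expectations by $o(1)$. Now let $\delta\to0$.
\end{proof}

\begin{lemma}\label{l.scalar}
If $P$ is $O(D)$-invariant, then the infimum in \eqref{e.CM} at $q=0$ can be restricted to paths whose values are multiples of $\I$.
\end{lemma}

\begin{proof}
We drop $P$ from the notation. Divide $[0,1]$ into $n$ equal intervals, and let $q$ equal $q_l=ln^{-2}\I$ on the $l$-th one. Let $\kappa$ be constant on each interval, with symmetric traceless values of norm at most $1$. Then $q+\eps\kappa\in\Pi$ for small $\eps>0$.

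For a step path on this grid, $f_N$ is a convex function of the square roots of the increments and of the final value, regarded as independent variables. It is locally Lipschitz in them, uniformly in $N$. It is also invariant under their simultaneous conjugation by an orthogonal matrix. Averaging over $O(D)$ replaces each matrix $A$ by $(\tr A/D)\I$. For the path $q+\eps\kappa$, these averages are within $C_n\eps^2$ of the matrices for $q$. Jensen's inequality therefore gives
\[
f(q+\eps\kappa)\ge f(q)-C_n\eps^2.
\]
Let $p$ achieve the infimum in \eqref{e.CM} at $q$ up to $\eps^2$. By \eqref{e.guerra} with $q'=q+p$,
\[
f(q+\eps\kappa)\le f(q)-\frac{\beta^2\eps}2\int_0^1p\cdot\kappa+C\eps^2.
\]
Hence $\int p\cdot\kappa\le C_n\eps$ for all such $\kappa$. Let $\bar p$ be obtained by averaging $p$ on each interval, and let $\hat p=(\tr\bar p/D)\I\in\Pi$. We have shown that $\|\bar p-\hat p\|_{L^1}\le C_n\eps$.

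Since $\Psi$ is Lipschitz, $\|p\|_{L^2}\le C$ with $C$ independent of $n$ and $\eps$. As $p$ is increasing,
\[
\|p-\bar p\|_{L^1}\le n^{-1}\tr p(1-1/n)+2n^{-1/2}\|p\|_{L^2}\le Cn^{-1/2}.
\]
Also $\|\hat p\|_{L^2}\le\|p\|_{L^2}$. The Lipschitz bounds now give
\[
\Psi(\hat p)+\frac{\beta^2}4\int_0^1|\hat p|^2\le f(0)+Cn^{-1/2}+C_n\eps.
\]
Let $\eps\to0$ and then $n\to\infty$.
\end{proof}

\subsection{Comparison with the isotropic self-overlap}

For $t\in[t_0,0]$, let $E_t$ be the span of the coordinate vectors with $t\ge-z_a$. The restriction of $\Phi(t,\cdot)$ to $E_t$ is radial. We write it as $\phi(t,y)$ with $y=|x|^2/2$, and denote $\partial_y$ by a prime. Set
\[
\chi=\phi',\qquad\psi=\phi''.
\]
We regard radial functions as functions of $x$ or of $y$, as convenient. For $x\in E_t$ and $t\ge-z_a$,
\begin{equation}\label{e.radial}
\Phi_a=\chi x_a,\qquad\Phi_{aa}=\chi+\psi x_a^2.
\end{equation}
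Convexity gives $\chi\ge0$ and $\chi+2y\psi\ge0$. For a smooth even function $g$ we have $g'(r)/r=\int_0^1g''(\theta r)\,\d\theta$. Hence $\chi$ and $\psi$ are smooth and bounded, and so are their derivatives in $x$.

We will use the following form of the maximum principle. Suppose that a bounded function $U$, with bounded derivatives in $x$, solves
\begin{equation}\label{e.lin}
-\partial_tU=yU''+\tfrac n2U'+2\gamma y\chi U'+\omega U
\end{equation}
on $[t,\bar t]$. Suppose also that $n\in\N$, that $\omega\ge0$ is bounded, and that $U(\bar t,\cdot)\le0$. On radial functions in $\R^n$, the first three terms on the right equal $\frac12\Delta U+\gamma\chi\,x\cdot\nabla U$. The Feynman--Kac formula thus gives
\begin{equation}\label{e.FK}
U(t,x)\le\E\,U(\bar t,Y_{\bar t})\le0.
\end{equation}
Here $Y$ is a Brownian motion in $\R^n$ started from $x$ at time $t$, with a drift of norm at most $\gamma$.

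\begin{lemma}\label{l.ghs}
We have $\psi\le0$ on $[t_0,0]$. On every time interval where the set of active coordinates is constant, $\psi$ satisfies \eqref{e.FK}.
\end{lemma}

\begin{proof}
When $j$ coordinates are active, \eqref{e.pde} reads
\begin{equation}\label{e.phi}
-\partial_t\phi=y\phi''+\tfrac j2\phi'+\gamma y(\phi')^2.
\end{equation}
Differentiating twice, we find that $\psi$ solves \eqref{e.lin} with $n=j+4$ and $\omega=\gamma(4\chi+2y\psi)\ge0$. By \ref{h2}, $\psi(0,\cdot)\le0$. Apply \eqref{e.FK} on each interval in turn, going backward in time.
\end{proof}

The next proposition is the main step.

\begin{proposition}\label{p.key}
Suppose that $k<D$. Put $b=k+1$ and assume $z_b>0$. If $\gamma$ minimizes $\cW(\z,\cdot)$, then
\[
\mathcal D:=2\left(\partial_{z_1}-\partial_{z_b}\right)\cW(\z,\gamma)\le0.
\]
Suppose in addition that $z_b=z_D$. Put $t_3=-z_D/2$, and let $L\ge1$ satisfy
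\begin{equation}\label{e.L}
L^{-1}\le z_D<z_1\le L,\qquad\gamma(t_3)\le L,\qquad\Phi(t_3,x)-\Phi(t_3,0)\ge L^{-1}|x|-L\quad\forall x\in\R^D.
\end{equation}
Then $\mathcal D\le-c\,(z_1-z_D)$, where $c>0$ depends only on $L$ and $D$.
\end{proposition}

\begin{proof}
Let $E$ be the span of the first $k$ coordinate vectors. Then $X_t\in E$ for $t\le t_2$. For $t\in[t_0,t_2]$, let $\chi_\perp(t,\cdot)$ be the restriction of $\Phi_{bb}(t,\cdot)$ to $E$. It is radial. By \eqref{e.radial}, $\chi_\perp(t_2,\cdot)=\chi(t_2,\cdot)$.

\textit{Step 1: reduction to a gap in the support.}
Let $t_1$ be the supremum of $\supp\mu\cap[t_0,t_2)$, with $t_1=t_2$ if this set is empty. Put
\[
s=t_2-t_1,\qquad u=\int_{t_1}^{t_2}\gamma.
\]
If $s>0$, then $\gamma$ equals the positive constant $u/s$ on $(t_1,t_2)$. By \eqref{e.ito}, $\E\,\Phi_{bb}(t,X_t)$ is constant on $[t_0,t_2]$. Using \eqref{e.dz} and \eqref{e.ito} again,
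\[
\mathcal D=\E\,(\Phi_{11}-\chi_\perp)(t_1,X_{t_1})+\int_{t_0}^{t_1}\gamma(t)(\Gamma'(t)-1)\,\d t-u.
\]
The integral vanishes. This is clear if the set above is empty, since then $\gamma=0$ on $[t_0,t_2)$. Otherwise we integrate by parts: by \eqref{e.opt} and continuity, $\Gamma(t)-(t-t_0)$ vanishes on $\supp\mu\cap[t_0,t_1]$, which contains $t_1$.

Write $A=\Phi_{11}(t_1,\cdot)\ge0$. If $u>0$, then $t_1\in\supp\mu\cap[t_0,t_2)$, and so $\E A(X_{t_1})^2\le\Gamma'(t_1)\le1$. In all cases,
\begin{equation}\label{e.step1}
\mathcal D\le\E\left(A-uA^2-\chi_\perp(t_1,\cdot)\right)(X_{t_1}).
\end{equation}

\textit{Step 2: an identity from rotation invariance.}
We claim that, at time $t_1$ and on $E$,
\begin{equation}\label{e.ward}
\chi=(1+u\chi)\chi_\perp+s\chi_\perp'.
\end{equation}
This is clear if $s=0$. If $s>0$, fix $x\in E$, and let $\xi\in E$ be a random vector with density proportional to
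\[
\exp\Big(\frac us\Phi(t_2,\xi)-\frac{|\xi-x|^2}{2s}\Big).
\]
We differentiate the Cole--Hopf formula on $[t_1,t_2]$, and use that $\Phi_b=0$ on $E$. This gives
\[
\chi_\perp(t_1,x)=\E\,\chi(t_2,\xi),\qquad
\chi(t_1,x)\,x=\E\big[\chi(t_2,\xi)\,\xi\big],\qquad
\E\,\xi=\big(1+u\chi(t_1,x)\big)x.
\]
Differentiating the first identity in $x$, we get
\[
s\chi_\perp'(t_1,x)\,x=\E\big[\chi(t_2,\xi)\,\xi\big]-\E\,\chi(t_2,\xi)\;\E\,\xi.
\]
Together these prove \eqref{e.ward}.

\textit{Step 3: the sign.}
Differentiate \eqref{e.pde} twice in $x_b$, and use that $\Phi_{ab}=0$ on $E$ for $a\le k$. On $(t_0,t_2)$, the function $\chi_\perp$ then solves \eqref{e.lin} with $n=k$ and $\omega=0$. Hence $\chi_\perp'$ solves \eqref{e.lin} with $n=k+2$ and $\omega=\gamma(2\chi+2y\psi)\ge0$. Since $\chi_\perp'(t_2,\cdot)=\psi(t_2,\cdot)\le0$, the function $\chi_\perp'$ satisfies \eqref{e.FK}.

At time $t_1$ we have $A=\chi+\psi x_1^2\le\chi$. By \eqref{e.ward},
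\[
A-\chi_\perp=\frac{uA^2}{1+uA}+\frac{\psi x_1^2}{(1+u\chi)(1+uA)}+\frac{s\chi_\perp'}{1+u\chi}.
\]
The first term is at most $uA^2$, and the other two are nonpositive. Inserting this in \eqref{e.step1} gives
\begin{equation}\label{e.step3}
\mathcal D\le\E\left[\frac{\psi x_1^2+s\chi_\perp'}{(1+u\chi)^2}(t_1,X_{t_1})\right]\le0.
\end{equation}

\textit{Step 4: the quantitative bound.}
Here $c$ and $C$ denote positive constants depending only on $L$ and $D$. Up to time $t_3$, all drifts are bounded by $L$. We use two facts about a Brownian motion $Y$ with such a drift, started at $x$ and run for a time $r\le L$.
\begin{enumerate}[label=(\alph*)]
\item If $r\ge1/(2L)$, its transition density is bounded below on bounded sets \cite{Aro}.
\item For every Borel set $S$, we have $\P(Y_r\in S)\ge e^{-L^2r}\,\P(x+W_r\in S)^2$. This follows from Girsanov's theorem and the Cauchy--Schwarz inequality.
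\end{enumerate}

By \eqref{e.L} and convexity, $\chi(t_3,x)\ge1/(4L^3)$ when $|x|=2L^2$. Since $|\nabla\Phi|\le1$, we have $\chi(t_3,x)\le1/(8L^3)$ when $|x|=8L^3$. So the integral of $\psi(t_3,\cdot)$ over the annulus between these radii is at most $-c$. By \eqref{e.FK} and (a), $\psi(t_2,\cdot)\le-c$ on the unit ball. By \eqref{e.FK} and (b),
\begin{equation}\label{e.neg}
\psi(t_1,x)\le-c\quad\text{and}\quad\chi_\perp'(t_1,x)\le-c\qquad\text{for }|x|\le1.
\end{equation}

Next we bound $\chi$ from above. By \eqref{e.phi} at $y=0$, and since $\Phi(t_0,0)\le\E\,\Phi(t_3,X_{t_3})$,
\[
\int_{t_0}^{t_3}\chi(t,0)\,\d t\le2\big(\Phi(t_0,0)-\Phi(t_3,0)\big)\le2\,\E|X_{t_3}|\le C.
\]
In particular $\chi(\bar t,0)\le C$ for some $\bar t\in[t_2,t_3]$. Differentiating \eqref{e.phi} once and using $\psi\le0$, we get $-\partial_t\chi(t,0)\le\gamma\chi(t,0)^2$. Gronwall's lemma gives $\chi(t_1,0)\le C$. As $\chi$ is nonincreasing in $y$ and $u\le L^2$, the denominator in \eqref{e.step3} is at most $C$.

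Finally, by (b), the point $x=X_{t_1}$ satisfies $|x|\le1$ and $x_1^2\ge(t_1-t_0)/(4L)$ with probability at least $c$. With \eqref{e.step3} and \eqref{e.neg}, this yields $\mathcal D\le-c(t_1-t_0+s)=-c(z_1-z_D)$.
\end{proof}

\begin{proposition}\label{p.merge}
For every $Z\in\S^D_+$, we have $\cW(Z)\le\cP(\tr Z/D)$. The inequality is strict unless $Z$ is a multiple of $\I$.
\end{proposition}

\begin{proof}
Suppose that the eigenvalues $\z$ are not all equal. Let $k$ and $k'$ be the multiplicities of the two largest distinct values. Let $\z'$ be obtained by replacing these $k+k'$ entries by their average. The segment from $\z'$ to $\z$ is
\begin{equation}\label{e.segment}
\z(\theta)=\z'+\theta\Big(\frac1k\one_{\{a\le k\}}-\frac1{k'}\one_{\{k<a\le k+k'\}}\Big)_{1\le a\le D},\qquad0\le\theta\le\theta_0.
\end{equation}
Fix $\theta\in(0,\theta_0)$, and use a minimizer $\gamma$ at $\z(\theta)$ as a trial function at nearby points. By symmetry within each of the two groups, the upper right Dini derivative of $\cW(\z(\cdot))$ at $\theta$ is at most $\mathcal D/2\le0$. Since $\cW$ is continuous, $\cW(\z)\le\cW(\z')$.

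After at most $D-1$ such steps all entries are equal. In the last step only two distinct values occur. There, \eqref{e.L} holds with some finite $L$ at each interior $\theta$, because $\Phi(t_3,\cdot)\ge\Lambda$ and $\Lambda$ grows linearly by \ref{h1}. The Dini derivative is thus negative, and the last inequality is strict.
\end{proof}

\subsection{Optimization over the trace}

\begin{lemma}\label{l.concave}
The function $z\mapsto\cP(z)$ is strictly concave on $[0,\infty)$.
\end{lemma}

\begin{proof}
Fix $z'>0$, and let $S(z)=(\cP(z')-\cP(z))/(z'-z)$ for $z\in(0,z')$. It suffices to show that $S$ is strictly decreasing. Let $\gamma$ be a minimizer at $z$, chosen to vanish on $(-\infty,-z)$. By \eqref{e.dz},
\[
\vartheta:=\partial_z\cP(z,\gamma)=\frac D2\Big(\chi(-z,0)-\int_{-z}^0\gamma\Big).
\]
Lemma~\ref{l.ghs} gives $\Phi(-z,x)\le\Phi(-z,0)+\frac12\chi(-z,0)|x|^2$. This is strict for large $|x|$, because $\Phi(-z,\cdot)$ is Lipschitz and unbounded. On $[-z',-z]$ the function $\Phi$ solves the backward heat equation. Hence
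\[
\cP(z')\le\cP(z',\gamma)<\cP(z)+(z'-z)\vartheta,
\]
that is, $S(z)<\vartheta$. On the other hand, $\cP(z-\eps)\le\cP(z-\eps,\gamma)=\cP(z)-\eps\vartheta+o(\eps)$. Therefore, for all small $\eps>0$,
\[
S(z-\eps)\ge\frac{(z'-z)S(z)+\eps\vartheta+o(\eps)}{z'-z+\eps}>S(z).
\]
This holds at every $z$ and $S$ is continuous, so $S$ is strictly decreasing.
\end{proof}

\begin{lemma}\label{l.lower}
The function $\cP$ attains its maximum at a point $z_*\in(0,1/D]$, and
\begin{equation}\label{e.lower}
\liminf_{N\to\infty}F_N(\beta)\ge f^{P^{z_*}}(0)-\frac{\beta^2D}4z_*^2=\beta\,\cP(z_*).
\end{equation}
\end{lemma}

\begin{proof}
For $z\in\R$ and a nondecreasing $p:[0,1]\to[0,\infty)$, set
\[
V(z,p)=\frac1\beta\Psi^{P^z}(p\I)+\frac{\beta D}4\Big(\int_0^1p^2-z^2\Big),\qquad V(z)=\inf_pV(z,p).
\]
By Lemma~\ref{l.scalar}, $\beta V(z)=f^{P^z}(0)-\frac{\beta^2D}4z^2$. Hence $\liminf_NF_N\ge\beta V(z)$ by \eqref{e.square}. By \eqref{e.dict}, $V\le\cP$ on $[0,\infty)$. The map $z\mapsto f^{P^z}(0)$ is convex and Lipschitz, so $V$ attains its maximum at some $z_*$. We must show that $V(z_*)=\cP(z_*)=\max\cP$.

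Fix $\ell\ge2$, and apply \eqref{e.dict} with $Z=\ell\I$ and with $P^{z_*-\ell}$ in place of $P_1$. Up to an additive constant, it identifies $V(z_*,p)$ for $p\le\ell$ with the functional $\cP(\ell,\gamma)$ of the measure $P^{z_*-\ell}$. Here $\mu$ is the law of $p-\ell$. Let $p$ be a minimizer, and let $\gamma,\Phi,X,\Gamma$ refer to it. Since $\Gamma\le1/D<\ell$, Lemma~\ref{l.opt} gives
\begin{equation}\label{e.fixed}
\Gamma(t)=t+\ell\qquad\text{for all }t\in\supp\mu.
\end{equation}
Thus $p\le1$ whatever $\ell$ is. So we may take $\ell=2$, and then $V(z_*)=V(z_*,p)$.

The function $V$ is convex up to a quadratic, so it is differentiable at its maximizer, with $V'(z_*)=0$. The smooth function $V(\cdot,p)$ touches $V$ from above at $z_*$. Hence $\partial_zV(z_*,p)=0$. The derivative in $z$ of the terminal condition is $\frac12(\Delta\Phi+\beta|\nabla\Phi|^2)(0,\cdot)$. By the Feynman--Kac formula, $\partial_zV(z_*,p)=0$ therefore reads
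\[
\E\,\Phi_{11}(0,X_0)+\beta\,\Gamma(0)=\beta z_*.
\]
The left side is $\beta/D$ times an average of $|\tau|^2$, and $\Phi_{11}(0,\cdot)>0$. So $\Gamma(0)<z_*\le1/D$. As $\Gamma$ is nondecreasing, \eqref{e.fixed} gives $p<z_*$. By \eqref{e.ito} and \eqref{e.fixed},
\begin{equation}\label{e.stat}
\Phi_{11}(-\ell,0)=\E\,\Phi_{11}(0,X_0)+\beta\int\big(\Gamma(0)-\Gamma(t)\big)\,\d\mu(t)=\beta\int_0^1(z_*-p).
\end{equation}

Since $p<z_*$, we have $\gamma=\beta$ on $[z_*-\ell,0]$. So $\Phi(z_*-\ell,\cdot)$ is the function $\Lambda$ of the original measure $P_1$. After a time shift, $\Phi$ is the solution for $P_1$ and $\gamma_*=\gamma(\cdot+z_*-\ell)$. By \eqref{e.dict}, $V(z_*)=\cP(z_*,\gamma_*)$, and since $V\le\cP$ both equal $\cP(z_*)$. The right side of \eqref{e.stat} is $\int_{-z_*}^0\gamma_*$, so $\partial_z\cP(z_*,\gamma_*)=0$ by \eqref{e.dz}. The concave function $\cP$ is thus touched from above at $z_*$ by a function with zero derivative. Hence $z_*$ maximizes $\cP$.
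\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{t.main}]
The claims on $\cP$ are Lemmas~\ref{l.concave} and \ref{l.lower}. With Proposition~\ref{p.merge}, they show that $z_*\I$ is the unique maximizer of $\cW$ on $\S^D_+$. The self-overlap takes its values in the compact set $\mathcal K=\{Z\in\S^D_+:\tr Z\le1\}$. Lemma~\ref{l.upper} and \eqref{e.lower} now give \eqref{e.main}.

The maximum of $\cW$ over $\{Z\in\mathcal K:|Z-z_*\I|\ge\eps\}$ is strictly less than $\cP(z_*)$. By Lemma~\ref{l.upper}, the free energy restricted to this set is asymptotically smaller than $F_N$ by a positive constant. Gaussian concentration of the two free energies yields \eqref{e.iso}.
\end{proof}

\section{Unit spins}\label{s.unit}

In this section $P_1$ is uniform on the sphere, and constants depend only on $D$ unless stated otherwise. Restricting the integral in $\Lambda_\beta$ to a cap of radius $1/(2+\beta|x|)$ gives
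\begin{equation}\label{e.cap}
|x|-C\beta^{-1}\log(2+\beta|x|)\le\Lambda_\beta(x)\le|x|.
\end{equation}

\begin{proposition}\label{p.quad}
There is $\lambda_D>0$ such that, for all $\beta\ge1$ and all $Z\in\S^D_+$ with $\tr Z=1$,
\[
\cW(Z)\le\cP_\beta(1/D)-\lambda_D\,|Z-\I/D|^2.
\]
\end{proposition}

\begin{proof}
We first check \eqref{e.L} with $L$ independent of $\beta$. Let $\z$ have two distinct values, with $\sum_az_a=1$ and $z_D\ge1/(2D)$. Let $\gamma$ be a minimizer, and put $\Theta(t)=\frac12\int_t^0\gamma$. In \eqref{e.control}, take for $v$ the first coordinate vector. Jensen's inequality and \eqref{e.cap} give, for $t\in[t_0,0]$ and $r\ge0$,
\begin{equation}\label{e.below}
\Phi\big(t,(r,0,\dots,0)\big)\ge r+\Theta(t)-C\beta^{-1}\log(2+\beta r+\beta^2)\ge\frac r2+\Theta(t)-C.
\end{equation}
Next, $\cW(\z,\gamma)\le\cW(\z,0)\le1$, and $\sum_a(z_a+t)_+\le1-|t|$ on $[t_0,0]$. Hence
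\[
\Phi(t_0,0)\le1+\Theta(t_0)-\frac12\int_{t_0}^0|t|\gamma(t)\,\d t.
\]
Comparing this with \eqref{e.below} at $t=t_0$ and $r=0$, we get $\int_{t_0}^0|t|\gamma(t)\,\d t\le C$. As $\gamma$ is nondecreasing, $\gamma(t_3)\le C$. Consequently
\[
\Phi(t_3,0)\le\Phi(t_0,0)\le1+\Theta(t_0)\le\Theta(t_3)+C.
\]
Together with \eqref{e.below} at $t=t_3$, this proves \eqref{e.L}.

Now let $Z$ be arbitrary, and let $1/D-d$ be its smallest eigenvalue. Then $d\ge|Z-\I/D|/(2D)$. Follow the proof of Proposition~\ref{p.merge}. The smallest eigenvalue is unchanged until the last step. Along the last segment \eqref{e.segment} it equals $1/D-\theta/k'$, and $\theta_0=k'd$. For $0<\theta\le\theta_0/2$ it is at least $1/(2D)$, so Proposition~\ref{p.key} bounds the Dini derivative by $-c\theta$. Integrating gives $\cW(Z)\le\cP_\beta(1/D)-cd^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.unit}]
The upper bound in \eqref{e.nem} follows from Lemma~\ref{l.upper} and Proposition~\ref{p.quad}. The lower bound follows from Theorem~\ref{t.main}, since $\lambda\ge0$.

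Let $U_N=H_N+\lambda N|Q_N-\I/D|^2$. Moving each spin by at most $1/\beta$ changes $U_N/N$ by at most $C\beta^{-1}(1+N^{-1/2}\|g\|_{\mathrm{op}})$. Integrating over such a neighborhood of a maximizer, we obtain, uniformly in $N$,
\[
\Big|\frac1{\beta N}\E\log\int e^{\beta U_N}\d P_N-\frac1N\E\max U_N\Big|\le\frac{C\log(2\beta)}\beta.
\]
The formula \eqref{e.control} also holds for $\Lambda_\infty$, by smooth approximation. With \eqref{e.cap}, it gives
\[
|\cP_\beta(1/D,\gamma)-\cP_\infty(1/D,\gamma)|\le C\beta^{-1}\log(2\beta)
\]
for all step functions $\gamma\in\cU_\beta$. Hence $\cP_\beta(1/D)\to e_D$ as $\beta\to\infty$, and \eqref{e.gs} follows from \eqref{e.nem}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.unit}]
Here all $z_a$ equal $1/D$, so $t_0=-1/D$.

\textit{Part (1).} Take $\gamma\equiv\beta$, that is, $\mu=\delta_{t_0}$. Then $\Phi(t,x)=\Lambda_\beta(x)-\beta t/2$ and $\cP_\beta(1/D,\gamma)=\beta/(4D)$. The vector $X_{t_0+r}$ has the law of $\beta r\tau+W_r$, where $\tau\sim P_1$ is independent of $W$. Moreover, $\nabla\Lambda_\beta(\beta r\tau+W_r)$ is the conditional mean of $\tau$ given $\beta r\tau+W_r$. By \ref{h2} and \eqref{e.radial}, $\nabla^2\Lambda_\beta\le(\beta/D)\I$, with equality at the origin. Since $\E[\tau\cdot\nabla\Lambda_\beta(W_r)]=0$,
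\[
D\,\Gamma(t_0+r)=\E\big[\tau\cdot\nabla\Lambda_\beta(\beta r\tau+W_r)\big]\le\beta^2r/D,
\qquad\Gamma'(t_0)=\beta^2/D^2.
\]
By Lemma~\ref{l.opt}, $\gamma\equiv\beta$ is a minimizer exactly when $\beta\le D$.

Suppose now that $\mu=\delta_t$ is optimal for some $t>t_0$. Since $|\nabla\Lambda_\beta|<1$, Lemma~\ref{l.opt} gives $t<0$, $\Gamma(t)=t-t_0$ and $\Gamma'(t)\le1$. On $[t_0,t)$ we have $\gamma=0$, so $\nabla^2\Phi(\cdot,X)$ is a nonconstant martingale there. By \eqref{e.ito}, $\Gamma'$ is then nondecreasing and nonconstant on $[t_0,t]$. Thus $\Gamma(t)<(t-t_0)\Gamma'(t)$, a contradiction.

\textit{Part (2).} Gaussian integration by parts gives $F_N'(\beta)=\frac\beta2\E\la|Q_N|^2-|R|^2\ra$. For $\beta<D$, this tends to $\beta/(2D)$ by part (1) and convexity. By \eqref{e.iso}, $\E\la|R|^2\ra\to0$. For the annealed free energy, restrict every spin to the cap $\{\tau_1\ge2^{-1/2}\}$. This gives
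\[
\frac1N\log\E\int e^{\beta H_N}\d P_N=\frac1N\log\int e^{\beta^2N|Q_N|^2/4}\,\d P_N\ge\frac{\beta^2}{16}-C_0D,
\]
with $C_0$ absolute. The right side exceeds $\beta^2/(4D)$ when $D\ge8$ and $\beta^2>32C_0D$. Both conditions follow from $C\sqrt D\le\beta<D$ if $C$ is large.

\textit{Part (3).} Let $a_D=D^{-1/2}\E|W_1|=1-\frac1{4D}+O(D^{-2})$. The choice $\gamma=0$ gives $e_D\le a_D$. For the lower bound we use a martingale as the control, as in \cite{EMS}. Change time to $r=1+Dt\in[0,1]$. Suppose that $M$ is a martingale in the Brownian filtration with $|M_1|=1$ and $\E|M_r|^2=r$. Take $v=M$ in \eqref{e.control}, and use $|x|\ge M_1\cdot x$. All terms containing $\gamma$ cancel in $\cP_\infty(1/D,\gamma)$, which leaves
\[
e_D\ge D^{-1/2}\,\E[M_1\cdot W_1].
\]

Let $D\ge3$ and $\rho(r)=\E\,\big|\E\big[W_1/|W_1|\,\big|\,W_r\big]\big|^2$. By the Hermite expansion, $\rho$ is a power series with nonnegative coefficients, and
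\[
\rho(0)=0,\qquad\rho(1)=1,\qquad\rho'(0)=a_D^2,\qquad\rho'(1)=\E\frac{D-1}{|W_1|^2}=\frac{D-1}{D-2}.
\]
Let $\eta=\rho^{-1}$ and $Y=\int_0^1\sqrt{\eta'(r)}\,\d W_r$. Let $M$ be the martingale with $M_1=Y/|Y|$. Then $\E|M_r|^2=\rho(\eta(r))=r$. Regressing $W_1$ on $Y$ gives
\[
D^{-1/2}\,\E[M_1\cdot W_1]=a_D\int_0^1\sqrt{\eta'}=a_D\int_0^1\sqrt{\rho'}.
\]
Since $\int_0^1\rho'=1$ and $\rho'=1+O(1/D)$ uniformly, the last integral is $1-O(D^{-2})$.
\end{proof}

\appendix

\section{Other conventional order parameters}\label{s.m}

\begin{proof}[Proof of Corollary~\ref{c.m}]
For $y\in\R$, let $J(y)$ be $f^P(0)$ for the measure $\d P=e^{yh}\,\d P^{z_*}$. By \cite[Lemmas~2.1 and~2.2]{Chen}, the function $J$ is differentiable. Put $m=J'(0)$, and fix $\eps,\delta,y>0$. Apply \eqref{e.square} with $Z=z_*\I$ and with $e^{yh}P_1$ in place of $P_1$. Using the equality in \eqref{e.lower}, we obtain
\begin{multline*}
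\limsup_{N\to\infty}\frac1N\E\log\int_{\{|Q_N-z_*\I|\le\delta,\ m_N\ge m+\eps\}}e^{\beta H_N}\,\d P_N\\
\le\beta\,\cP_\beta(z_*)+J(y)-J(0)-y(m+\eps)+\frac{\beta^2\delta^2}4.
\end{multline*}
Choose $y$ small and then $\delta$ small. The right side is then strictly less than $\beta\cP_\beta(z_*)=\lim_NF_N(\beta)$. By Gaussian concentration and \eqref{e.iso}, the probability under $\E\la\cdot\ra$ that $m_N\ge m+\eps$ tends to zero. The same argument applied to $-h$ handles the other tail.

Finally, $m=\lim_N\E\la h(\sigma_1)\ra$, and the law of $\sigma_1$ under $\E\la\cdot\ra$ is $O(D)$-invariant. This proves the remaining claims.
\end{proof}

\end{document}
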